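# Beyond VISER: The Limits of Worst-Case Rationality in Games with Information Asymmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

VISER predicts play in two-player games where only one player knows both payoff matrices, and it can be computed by linear programming. It rests on the principle that each player maximizes its worst-case payoff given what it knows. We ask whether any solution concept built on this principle can handle more players. The answer depends on the directed graph of who knows whose payoffs. Solutions exist for every graph. Unless PPAD ⊆ FP, a polynomial-time solution concept exists exactly when the graph is a partial order. Our main result is unconditional: if two players know each other's payoffs and each knows a payoff that the other does not, then *every* solution is uncomputable, already for fixed finite action sets. This pattern needs four players. Four is the exact threshold, since every graph on three players has a computable solution concept.

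## 1 Introduction

When several defenders and attackers interact, each typically knows the incentives of a few participants and nothing about the rest. McMahan, Wu, Chen, Zhu and Xie [1] solved the smallest case. A victim knows only its own payoffs, an exploiter knows the payoffs of both, and each maximizes its worst-case payoff. In their solution concept, VISER, the victim plays a maximin strategy and the exploiter responds optimally to the whole set of such strategies. No prior is needed, and each player finds its part by linear programming. They leave games with more players open. For which patterns of knowledge can the play of worst-case rational players be computed at all?

**Prior work.** A sequel to [1] treats misinformation, again for two players [2]. Aghassi and Bertsimas [3] define robust-optimization equilibrium and prove existence with finitely many types. Related prior-free equilibria appear in [4, 5]. Complete ignorance of a payoff function creates a continuum of types, which those existence theorems do not cover.

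In Bayesian games with a continuum of types, measurable equilibria can fail to exist [6, 7]. Approximate equilibria do exist when information is nested [8], and we adapt the finite approximation of [8] in one proof. The idea that higher-order reasoning spreads behavior from type to type goes back to Rubinstein [9].

Incomparable information is known to cause undecidability in games of unbounded duration [10, 11], and we borrow the word "fork" from [11]. Our games have a single simultaneous move. Fayaz-Bakhsh and Fazli [12] study rationalizability when a network specifies whose *behavior* each player observes, and they leave decidability open for their model. We know of no earlier uncomputability result or complexity classification for networks of payoff knowledge.

**Our contributions.** We study all solution concepts in which players are worst-case optimal against the concept's own predictions. Our lower bounds therefore survive any refinement or tie-breaking rule.

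- (i) Solutions exist for every information structure (Theorem 1).
- (ii) We classify all structures that admit a polynomial-time solution concept. They are the partial orders (Theorem 2).
- (iii) Every structure containing a *fork*, a four-player pattern, has no computable solution (Theorem 3). This is our main result. It shows that VISER has no computable extension of this kind to general multi-player games.
- (iv) Computable solution concepts exist for all three-player structures, and for all structures whose knowledge is nested along cycles (Theorem 4).

## 2 Preliminaries

**Games.** The players are $V=[k]$, and player $i$ has a finite action set $A_i$. We write $\Delta(A_i)$ for its mixed strategies and $\Delta(n)$ for $\Delta([n])$. A *table* is a function $A_1\times\dots\times A_k\to\mathbb R$, extended multilinearly to mixed strategies. Let $U$ be the set of tables. A *world* $u=(u_1,\dots,u_k)\in U^V$ gives each player a payoff table.

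**Information Structures.** A *structure* $K$ assigns each player a set $K_i\subseteq V$ with $i\in K_i$. We say that $i$ *knows* $j$ if $j\in K_i$, and we view this relation as a directed graph. The structure and the action sets are common knowledge. The *type* of $i$ in world $u$ is $t=u_{K_i}=(u_j)_{j\in K_i}$. Player $i$ considers possible every world that extends $t$.

If $i\ne j$ know each other, fixing the tables of all players in $K_i\cap K_j$ defines a *cell*. It consists of the types of $i$ and $j$ that list those tables. Any type of $i$ and any type of $j$ in a cell occur together in some world. In any world, if one of the two types is in the cell, so is the other.

## 3 Worst-Case Rationality with Many Players

**Rationality.** A *prediction* $S$ assigns a nonempty set $S_i(t)\subseteq\Delta(A_i)$ to each type $t$ of each player $i$. The *scenarios* of that type are the opponent profiles it cannot rule out:
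$$Z_i(t):=\bigcup_{u:\ u_{K_i}=t}\ \prod_{j\ne i}S_j(u_{K_j}).$$
Its worst-case payoff and its *guarantee* are
$$W_i(t,x):=\inf_{z\in Z_i(t)}t_i(x,z),\qquad p_i(t):=\max_{x\in\Delta(A_i)}W_i(t,x).$$

**Definition 1** (WCR solution). A prediction is a *worst-case rational (WCR) solution* if $W_i(t,x)=p_i(t)$ for all $i$, $t$ and $x\in S_i(t)$.

We require no continuity or measurability, and $S_i(t)$ need not contain every optimal strategy. If each $K_i=\{i\}$, the security strategies form a WCR solution. If each $K_i=V$, so does any selection of one Nash equilibrium per world. If $K_1=\{1\}$ and $K_2=\{1,2\}$, so does VISER. Single-valued WCR solutions are the analogue of the equilibria of [3] for these type spaces.

**Definition 2** (Solution concept). A *solution concept* for $K$ chooses a WCR solution for every choice of action sets. It is *computable* if some algorithm, given $i$, a rational type $t$ and a rational $\varepsilon>0$, returns a point within $\varepsilon$ of $S_i(t)$ and a number within $\varepsilon$ of $p_i(t)$. It is *tractable* if this takes time polynomial in the size of $t$ and $\log(1/\varepsilon)$.

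The impossibility results below are not caused by a lack of solutions.

**Theorem 1.** *For every structure and all finite action sets, a single-valued WCR solution exists.*

**Forced Behavior.** Our lower bounds use only behavior that all solutions share.

**Lemma 1.** *The following hold in every WCR solution.*

*(a) An action strictly dominated by another action is never played. Hence, for each type of $i$, every pure profile of the players outside $K_i$ occurs in some scenario.*

*(b) Suppose $s\notin K_j$ and $|A_s|\ge|A_j|$. For each $\xi\in\Delta(A_j)$ there is a table with which every type of $j$ plays only $\xi$. The table does not depend on the solution, and it is computable from a rational $\xi$.*

In case (b) we say that the table *pins* $j$ to $\xi$.

## 4 Structures with Tractable Solutions

A structure is a *partial order* if no two distinct players know each other and $j\in K_i$ implies $K_j\subseteq K_i$. In that case a player can repeat the computation of everyone it knows.

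**Proposition 1.** *Every partial order has a tractable solution concept.*

Each of the two conditions is necessary.

**Proposition 2.** *If two distinct players know each other, every solution concept is PPAD-hard to compute.*

**Proposition 3.** *If no two distinct players know each other and $K$ is not transitive, every solution concept is NP-hard to compute.*

Since P = NP implies PPAD ⊆ FP, these propositions give a complete classification.

**Theorem 2.** *Unless PPAD ⊆ FP, a fixed structure has a tractable solution concept if and only if it is a partial order.*

## 5 Structures with No Computable Solution

**Definition 3** (Fork). A *fork* is a pair of players $i,j$ who know each other and satisfy $K_i\not\subseteq K_j$ and $K_j\not\subseteq K_i$.

We name the pair $1,2$ and fix players $3\in K_1\setminus K_2$ and $4\in K_2\setminus K_1$. For example, two defenders may know each other's objectives while each has studied a different attacker:
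$$K_1=\{1,2,3\},\quad K_2=\{1,2,4\},\quad K_3=\{3\},\quad K_4=\{4\}.$$
The theorem allows any $K_3$ and $K_4$ and any further players.

**Theorem 3.** *Suppose $K$ has a fork. There are an integer $N$ and rational tables $u_1,u_2$, for $N$ actions per player, such that the following holds for every WCR solution. For a rational table $u_3$, let $t$ be the type of player 1 that lists $u_1,u_2,u_3$ and zero tables otherwise. No algorithm, given $u_3$ and $\varepsilon$, always returns a number within $\varepsilon$ of $p_1(t)$. No algorithm always returns a point within $\varepsilon$ of $S_1(t)$.*

VISER applies convex duality once, to the victim's strategy set. In a fork, each of two players must be safe against all types of the other, so duality is applied without end. We show that the resulting sets can simulate a counter machine.

**The Game.** A *system* consists of rational $n\times n$ matrices $M_l,M'_l$ for $l\in[r]$ and rational full-support strategies $x^\circ,y^\circ\in\Delta(n)$ such that
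$${x^\circ}^{\top}M_l\,y>0\quad\text{and}\quad {y^\circ}^{\top}M'_l\,x>0\qquad\text{for all } l \text{ and all } x,y\in\Delta(n).\tag{1}$$
It defines two order-reversing maps on subsets of $\Delta(n)$:
$$\Phi(Y):=\{x\mid x^\top M_l\,y\ge0\ \ \forall l,\ \forall y\in Y\},\qquad \Psi(X):=\{y\mid y^\top M'_l\,x\ge0\ \ \forall l,\ \forall x\in X\}.$$
Let $\Gamma:=\Phi\circ\Psi$.

We turn a system into a game. An action of player 3 or 4 is a pair of a *mode* and a *signal*. The modes are check $1,\dots,r$ and probe $0,\dots,n$. The signals are $0,\dots,n$, go and stop. Every player has $N=(r+n+1)(n+3)$ actions.

Suppose players 1 and 2 play $x,y\in\Delta(n)$ on their first $n$ actions. Player 1 then receives:

| mode of 4 | 3 signals $h\in\{0,\dots,n\}$ | 3 signals go | 3 signals stop |
|---|---|---|---|
| check $l$ | $x^\top M_l\,y$ | $x^\top M_l\,y$ | $x^\top M_l\,y$ |
| probe $0$ | $1$ | $0$ | $1$ |
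| probe $j\ge1$ | $x_j\mathbf 1[h=j]$ | $x_j$ | $1$ |

Player 2's payoff is symmetric: exchange $x$ with $y$ and player 3 with player 4, and use $M'_l$. Complete both tables so that the other $N-n$ actions are strictly dominated.

Consider the cell given by these two tables and zero tables on the rest of $K_1\cap K_2$. Fix any WCR solution. Let $X$ and $Y$ be the unions of the sets $S_1(t)$ and $S_2(t)$ over this cell, so $X,Y\subseteq\Delta(n)$. Put
$$\ell(x):=\inf_{l,\ y\in Y}x^\top M_l\,y.$$
The next lemma lets us steer player 1 to any full-support strategy with $\ell>0$.

**Lemma 2.** *Let $e\in\Delta(n)$ have full support, let $0<\omega<(\sum_j1/e_j)^{-1}$, and let $l\in[r]$. There is a table for player 3 such that each type $t$ of player 1 in the cell that lists it satisfies:*

*(a) in every world extending $t$, player 3 uses mode check $l$ with probability one;*

*(b) $W_1(t,x)\le\omega\min_jx_j/e_j$ for all $x\in\Delta(n)$;*

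*(c) if $\ell(e)\ge\omega$, then $S_1(t)=\{e\}$ and $p_1(t)=\omega$.*

*The table does not depend on the solution, and it is computable from $l$ and rational $e,\omega$.*

The symmetric statement holds for player 2. Together they constrain every solution.

**Lemma 3.** *$X\subseteq\Gamma(X)$ and $\Gamma(\Phi(Y))\subseteq\Phi(Y)$.*

**The Machine.** These two inclusions are enough to determine the outcome of every halting computation.

**Lemma 4.** *For every deterministic two-counter machine there is a system with the following property. From an input $m\in\mathbb N$ one can compute a rational $x^m\in\Delta(n)$ and a rational linear function $\varphi_m$ such that $\varphi_m(x^m)<0$ and:*

*(a) if $m$ is accepted, then $x^m\in H$ for every $H$ with $\Gamma(H)\subseteq H$;*

*(b) if $m$ is rejected, then $\varphi_m\ge0$ on every $H$ with $H\subseteq\Gamma(H)$.*

To prove Theorem 3, we steer player 1 toward a point $e$ near $x^m$ with $\varphi_m(e)<0$. It plays $e$ if $m$ is accepted. It stays in the half-space $\varphi_m\ge0$ if $m$ is rejected.

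**Pure Actions.** The difficulty is not only one of numerical precision. Add a new player who knows everyone and is known to no one else. Give it two undominated actions, which pay $0$ and $\varphi_m(x)-\varphi_m(e)/2$ when player 1 plays $x$. In every WCR solution, it strictly prefers the first action if $m$ is accepted and the second if $m$ is rejected. So no algorithm can even predict pure, strictly optimal actions.

## 6 Structures with Computable Solutions

Call $K$ *locally nested* if, within each strongly connected component, the sets $K_i$ are totally ordered by inclusion. All acyclic structures and all transitive structures are locally nested.

**Theorem 4.** *A structure has a computable solution concept if it is locally nested or has at most three players.*

If the players of a component all know each other and none of their pairs is a fork, then their sets $K_i$ form a chain. Theorems 3 and 4 therefore give the following.

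**Corollary 1.** *Four is the least number of players for which some structure has no computable solution concept. Among structures whose strongly connected components are cliques, a computable solution concept exists if and only if there is no fork.*

## 7 Conclusions

The tractability of VISER comes from the fact that its two players are ordered by knowledge. Under a standard complexity assumption, it extends to partial orders and to no other structure. With four players, worst-case rational solutions still exist, but all of them can be uncomputable. The lower bounds also apply to Markov games, which contain one-shot games.

**Future Work.** We have not classified computability for all structures. Fork-free structures with at least four players that are not locally nested remain open. The solutions behind Theorems 1 and 4 use indifferent players as a coordination device, and more natural ones would be desirable. Finally, Theorem 3 concerns exact rationality. For any positive tolerance, rounding the tables gives a finite problem, whose complexity we have not determined.

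## A Proofs

### A.1 Proofs for Section 3

**Proof of Lemma 1.** (a) Moving weight from a dominated action to the dominating one raises the payoff by a positive amount, uniformly over scenarios. The table $\mathbf 1[a_s=\alpha]$ therefore forces player $s$ to play $\alpha$. The players outside $K_i$ may all have such tables.

(b) Take a surjection $\pi:A_s\to A_j$ and the table $\mathbf 1[a_j=\pi(a_s)]-\xi(\pi(a_s))$. By (a), the worst-case payoff of $x$ is $\min_\alpha(x(\alpha)-\xi(\alpha))$. This is zero at $\xi$ and negative elsewhere. ∎

For Theorem 1 we start from the finite case, which is essentially in [3].

**Lemma 5.** *Suppose each of finitely many states specifies a game on fixed action sets and an observation for each player. There are maps from observations to strategies under which each strategy maximizes its player's minimum payoff over the states with that observation.*

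*Proof.* Treat each pair of a player and an observation as an agent. Its minimum payoff is continuous in all strategies and concave in its own, so Kakutani's theorem applies. ∎

Let $\|u\|$ be the largest absolute entry of a table. Let $\hat u=u/\|u\|$, with $\hat 0=0$.

It is useful to allow *labels* other than tables. Let $T_j\supseteq U$ be label sets of cardinality at most the continuum. Consider maps $\sigma_i^\delta:\prod_{j\in K_i}T_j\to\Delta(A_i)$ for $\delta\in(0,1]$. When $t_i$ is a table, define $W_i^\delta(t,\cdot)$ and $p_i^\delta(t)$ as before, using labelled worlds. We call $(\sigma^\delta)$ an *approximate family* if
$$W_i^\delta(t,\sigma_i^\delta(t))\ge p_i^\delta(t)-3\delta\|t_i\|\quad\text{whenever } t_i\in U.$$
Nothing is required of a type whose own label is not a table.

**Lemma 6.** *Fix a free ultrafilter on the positive integers and let $\lim$ denote the limit along it. For every approximate family there is a single-valued WCR solution $\sigma$ with $\sigma_i(t)=\lim_\nu\sigma_i^{1/\nu}(t)$ and $p_i(t)=\lim_\nu p_i^{1/\nu}(t)$ at all rational types.*

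*Proof.* Call a table *blank* if it is an irrational constant. There are continuum many blank tables, so we can map them onto the set of all sequences in $T_j$. Map every other table to its constant sequence. A world $u$ then gives labelled worlds $u^\nu$, and a type $t$ gives labelled types $t^\nu$. Set $\sigma_i(t):=\lim\sigma_i^{1/\nu}(t^\nu)$.

If $t_i$ is blank, every strategy is optimal. Otherwise we claim that
$$W_i(t,x)=\lim W_i^{1/\nu}(t^\nu,x).$$
The inequality $\ge$ holds because the payoff in a world $u$ is the limit of the payoffs in $u^\nu$. For $\le$, pick labelled worlds extending $t^\nu$ that come within $1/\nu$ of the infimum. By surjectivity they equal $u^\nu$ for a single world $u$ extending $t$.

The functions $W_i^{1/\nu}(t^\nu,\cdot)$ have a common Lipschitz constant. Hence $W_i(t,\sigma_i(t))=\lim p_i^{1/\nu}(t^\nu)\ge W_i(t,x)$ for all $x$. Finally, $t^\nu=t$ when $t$ is rational. ∎

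**Proof of Theorem 1.** Take $T_j=U$ and round each $\hat u_j$ entrywise to multiples of $\delta$. Apply Lemma 5 with the rounded worlds as states, where player $i$ observes the coordinates in $K_i$. The resulting strategies lose at most $2\delta\|t_i\|$ in the unrounded game. Now apply Lemma 6. ∎

### A.2 Proofs for Section 4

**Proof of Proposition 1.** Define $\sigma_i$ by induction on $|K_i|$. The type $t$ of $i$ determines the type, and hence the strategy, of each $j\in K_i\setminus\{i\}$. Let $z$ be the profile of these strategies. Let $\sigma_i(t)$ be the lexicographically first maximizer of $\min_at_i(x,z,a)$, where $a$ ranges over pure profiles of the players outside $K_i$.

This rule plays strictly dominant actions, so every such $a$ occurs in a scenario. The objective therefore equals $W_i(t,x)$. It is maximized by linear programming. The recursion has constant depth, so all numbers have polynomial length. ∎

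In the next two proofs, every player not mentioned has a single action.

**Proof of Proposition 2.** Let $i,j$ know each other, and fix a cell in which their tables form a bimatrix game $(A,B)$. Let $X,Y$ be the closed convex hulls of the strategies they play in this cell.

Every type of $i$ in the cell has worst-case payoff $\min_{y\in Y}x^\top Ay$, and every $x\in X$ attains its maximum $p$. By the minimax theorem, some $y^*\in Y$ has $\max_xx^\top Ay^*=p$. Every $x\in X$ is then a best response to $y^*$. Likewise every $y\in Y$ is a best response to some $x^*\in X$. So $(x^*,y^*)$ is a Nash equilibrium, and $p$ is its row payoff.

It remains to recover an equilibrium from such a payoff. Finding an $\eta$-Nash equilibrium of an integer $n\times n$ game, with $\eta$ given in binary, is PPAD-hard [13]. Decrease $\eta$ as needed. Add $\eta^a$ to row $a$ of $A$ and $\eta^b$ to column $b$ of $B$.

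Suppose a strategy $y$ with support $J$ now has $|J|+1$ pure best responses, with payoff $v$. In terms of the original matrix, the equations $(Ay)_a-v=-\eta^a$ and $\sum_by_b=1$ are $|J|+2$ equations in $|J|+1$ unknowns. Their solvability makes $\eta$ a root of a nonzero integer polynomial whose coefficients have polynomial length. This is impossible for a small enough $\eta$ of polynomial length. The same holds for the other player, so the perturbed game is nondegenerate. Its equilibrium strategies are then vertices of the best-response polyhedra [14]. Their denominators are at most a known $D$ of polynomial length.

Finally add $L^b$ to column $b$ of the perturbed $A$, where $L$ is an integer with $L\ge4D^2(\|A\|+2)$ and polynomial length. The equilibria do not change, and the row payoff becomes $x^\top Ay+\sum_bL^by_b$. An estimate of this payoff within $1$, divided by $L^n$, is at distance less than $1/(2D^2)$ from $y_n$. Continued fractions recover $y_n$. Subtract $L^ny_n$ and repeat to obtain all of $y$. A linear program finds a matching $x$. The pair is an $\eta$-Nash equilibrium of the original game. ∎

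**Proof of Proposition 3.** There are distinct players with $j\in K_i$, $l\in K_j$ and $l\notin K_i$. By assumption $i\notin K_j$ and $j\notin K_l$. Give all three the actions $\{0,\dots,n\}$, so that both $i$ and $l$ can be pinned.

Let $G$ be the adjacency matrix of a graph on $[n]$. We decide whether it has a clique of size $\kappa\ge2$. Put $\eta=1/((2n+1)\kappa^2)$. Write $\alpha,\beta,\gamma$ for the actions of $i,j,l$, and treat $\gamma=0$ as $\gamma=1$. Define $u_i=\mathbf 1[\beta=0]$ and
$$u_j=\begin{cases}0&\beta=0,\\ \eta+\mathbf 1[\beta=\alpha]-\mathbf 1[\gamma=\alpha]&\beta\ge1,\ \alpha\ge1,\\ \eta+G_{\beta\gamma}-(1-1/\kappa)&\beta\ge1,\ \alpha=0.\end{cases}$$
Let $t$ be a rational type of $i$ that lists these tables.

Suppose a $\kappa$-clique exists. Consider a world extending $t$ in which $l$ is pinned to the uniform distribution $z$ on the clique. Player $j$ knows this, and guarantees $\eta$ by playing $z$. A strategy with weight $b$ on action $0$ earns $(1-b)\eta$ on average over $\alpha\in[n]$, and each such $\alpha$ occurs in a scenario. So $j$ never plays $0$ in this world, and $p_i(t)=0$.

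Conversely, suppose some type of $j$ with table $u_j$ plays a strategy with positive weight on $[n]$. Let $y$ be its conditional distribution on $[n]$. The type's guarantee is nonnegative, and $i$ can be pinned to any $\xi$. So for every $\xi$ there is $z\in\Delta(n)$ with $u_j(\xi,y,z)\ge0$. By the minimax theorem, one $z$ works for all $\xi$.

The actions $\alpha\ge1$ give $y_\alpha\ge z_\alpha-\eta$, so $\|y-z\|_1\le2n\eta$. The action $\alpha=0$ then gives
$$z^\top Gz\ge1-\tfrac1\kappa-(2n+1)\eta>1-\tfrac1{\kappa-1}.$$
The maximum of $z^\top Gz$ over $\Delta(n)$ is $1-1/\omega(G)$, where $\omega(G)$ is the clique number [15]. So a $\kappa$-clique exists. Hence, without such a clique, $j$ always plays $0$ and $p_i(t)=1$. ∎

### A.3 Proofs for Section 5

**Proof of Lemma 2.** Put $\theta_j=\omega/e_j$, so $\sum_j\theta_j<1$ and $\omega<1$. We prove (a), (b), and that $\ell(e)\ge\omega$ implies $W_1(t,e)\ge\omega$. Part (c) follows, since $\min_jx_j/e_j<1$ for $x\ne e$.

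*Case $K_3\ne V$.* Pin player 3 to mode check $l$, with signal $j\ge1$ having probability $\theta_j$ and signal $0$ having the rest. Player 1 then earns $x^\top M_{l'}y$ against check $l'$, earns $1$ against probe $0$, and earns $\theta_jx_j$ against probe $j$. Each pure mode of player 4 occurs in a scenario, which gives (b). If $x=e$ and $\ell(e)\ge\omega$, all these payoffs are at least $\omega$.

*Case $K_3=V$.* Make all actions of player 3 strictly dominated except (check $l$, go) and (check $l$, stop). Let stop pay $0$. Let go pay $0$ when player 4 uses a check, and $e_j-\omega$ when it uses probe $j$, where $e_0:=0$. Part (a) is clear.

Player 3 can guarantee $0$, so its expected payoff is nonnegative under every profile the solution allows in a world extending $t$. Suppose $\ell(e)\ge\omega$. For each mode of player 4 and each of go and stop, player 1's payoff from $e$ exceeds player 3's payoff by at least $\omega$. Hence $W_1(t,e)\ge\omega$.

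For (b), fix $j\ge1$ and a small $\eta>0$. Since $4\notin K_1$, we may extend $t$ by any table for player 4.

If $K_4\ne V$, pin player 4 to probe $j$ with probability $\theta_j+\eta$ and probe $0$ otherwise. Then go pays $e_j\eta>0$, so player 3 plays go. Player 1 earns $(\theta_j+\eta)x_j$.

If $K_4=V$, leave player 4 two undominated actions. One has mode probe $j$ and pays $0$. The other has mode probe $0$ and pays $\eta-\mathbf 1[\text{3 signals stop}]$. In this world, let $\pi$ be the infimum over $S_4$ of the probability of probe $j$. If $\pi>\theta_j$, then player 3 plays only go. Player 4 then plays only probe $0$, a contradiction. So $\pi\le\theta_j<1$, and some strategy in $S_4$ uses probe $0$. Player 4 can guarantee $0$, so every strategy in $S_3$ plays stop with probability at most $\eta$. Therefore $W_1(t,x)\le\eta+\theta_jx_j$.

In both subcases, letting $\eta\to0$ gives (b). ∎

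**Proof of Lemma 3.** Let $E$ be the set of full-support $e$ with $\ell(e)>0$. Mixing with $x^\circ$ shows that $E$ is dense in $\Phi(Y)$.

Take $e\in E$ and $l\in[r]$. By Lemma 2 with small $\omega$, some type of player 1 in the cell plays $e$ while player 3 uses check $l$. Every type of player 2 in the cell has such a scenario. It also has a nonnegative guarantee, because it can play $y^\circ$. So $y^\top M'_l\,e\ge0$ for all $y\in Y$.

Thus $Y\subseteq\Psi(E)=\Psi(\Phi(Y))$. Applying $\Phi$ gives $\Gamma(\Phi(Y))\subseteq\Phi(Y)$. The symmetric argument gives $X\subseteq\Phi(\Psi(X))$. ∎

**Proof of Lemma 4.** A transition of the machine is $\tau=(q,g,v,q')$. It leads from state $q$ to state $q'$ and adds $v\in\{-1,0,1\}^2$ to the counters $c\in\mathbb N^2$. Its guard $g$ is "true", "$c_i=0$" or "$c_i\ge1$". Exactly one transition is enabled in each non-halting configuration.

No transition leaves the halting states acc and rej. We may assume that acc is entered only with $c=0$. We may also assume that a single transition $\tau_0$, with guard "true", leaves the start state. On input $m$ the counters start at $(m,0)$.

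*Geometry.* We use the standard lifting of lattice points to a parabola. Write points of $\mathbb R^5$ as $\xi=(\lambda,\gamma_1,\gamma_2,s_1,s_2)$ and define
$$z(c):=(1,c_1,c_2,c_1^2,c_2^2),\qquad d_{i,h}(\xi):=s_i-2h\gamma_i+h^2\lambda.$$
Let $T_v$ be the linear map that fixes $\lambda$, sends $\gamma_i$ to $\gamma_i+v_i\lambda$, and sends $s_i$ to $s_i+2v_i\gamma_i+v_i^2\lambda$. Let $\Pi_i\xi:=(\lambda,\gamma_i,\gamma_i,s_i,s_i)$. Then
$$T_vz(c)=z(c+v),\qquad d_{i,h+v_i}\circ T_v=d_{i,h},\qquad d_{1,h}\circ\Pi_i=d_{i,h}.\tag{2}$$
Define polyhedral cones, with each condition imposed for $i=1,2$:
$$C:=\{\lambda\ge0,\ s_i\ge0,\ 2|\gamma_i|\le\lambda+s_i\},\qquad I:=\{|\gamma_i|\le3\lambda,\ s_i\ge10\lambda\}.$$
Let $I_0:=I+\mathbb R_{\ge0}\,z(0)$. Every $z(c)$ lies in $C$. Since $h^2-6|h|+10\ge1$,
$$d_{i,h}\ge\lambda\ge0\ \text{ on } I,\qquad d_{i,h}\ge0\ \text{ on } I_0.\tag{3}$$

*Strategies of player 1.* There is one *block* for each transition and one extra block $*$. Let $C_*=C$. Let $C_\tau$ be $C$, $C\cap\{\gamma_i=0\}$ or $C\cap\{\gamma_i\ge\lambda\}$, according to the guard of $\tau$.

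Fix finitely many nonzero rational generators of each of these cones. An action of player 1 picks one generator for each block. For a mixed strategy $x$, let $x[\beta]\in C_\beta$ be the expected generator in block $\beta$. Any choice of nonzero vectors, one from each $C_\beta$, is realized by some $x$ up to positive scalars.

*Tests.* Let $H$ be a set of strategies of player 1. For a state $q\ne\mathrm{acc}$, let $F_q(H)$ be the closed convex cone generated by $I$ and all $x[\tau]$ with $x\in H$ and $\tau$ leaving $q$. Let $F_{\rm acc}(H)=I_0$. Let $F_*(H)$ be the closed convex cone generated by $I_0$ and all $x[*]$ with $x\in H$.

We construct a system for which $x\in\Gamma(H)$ if and only if $x$ passes these tests:
$$\begin{aligned}&T_v\,x[\tau]\in F_{q'}(H),\quad \Pi_1x[\tau]\in F_*(H),\quad \Pi_2x[\tau]\in F_*(H)\qquad\text{for each }\tau=(q,g,v,q'),\\ &T_{(-1,-1)}\,x[*]\in F_*(H).\end{aligned}\tag{4}$$
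Test number $l$ has the form $L_l\,x[\beta_l]\in F^l(H)$. Here $F^l(H)$ is generated by a cone $J_l\in\{I,I_0\}$ and by the blocks in some set $\mathcal B_l$.

Fix finitely many nonzero rational generators of each dual cone $J_l^*$. An action of player 2 picks one generator for each test, and $y[l]$ denotes the expected generator. The bilinear forms of the system are:

- for player 1, $\langle L_l\,x[\beta_l],y[l]\rangle$ for each $l$;
- for player 2, $\langle x[\beta],y[l]\rangle$ for each $l$ and $\beta\in\mathcal B_l$.

Repeat actions and forms so that both players have the same numbers $n$ and $r$ of them.

We verify (1). Each $C_\beta$ contains a point $o_\beta=(1,\gamma_1,\gamma_2,20,20)$ with $\gamma_i\in\{0,1\}$. Every $L_l$ maps it into the interior of $I$, where it pairs positively with all nonzero elements of $J_l^*$. The functional $\chi=\lambda+s_1+s_2$ lies in every $J_l^*$ and is positive on $C\setminus\{0\}$. Take rational strategies realizing the points $o_\beta$ and the functional $\chi$, respectively. Mixing in a small amount of the uniform strategy gives $x^\circ$ and $y^\circ$.

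Now $y\in\Psi(H)$ if and only if $y[l]\in F^l(H)^*$ for all $l$. Each of these dual cones contains $\chi\ne0$. So every nonzero element of $F^l(H)^*$ is a positive multiple of $y[l]$ for some $y\in\Psi(H)$. By the bipolar theorem, $\Gamma(H)$ is described by (4).

Let $x^m$ be a rational strategy realizing $z(m,0)$ in block $\tau_0$ and $o_\beta$ in every other block. Define
$$D_c:=d_{1,c_1}+d_{2,c_2}-\lambda,\qquad\varphi_m(x):=D_{(m,0)}(x[\tau_0]).$$
Since $D_c(z(c))=-1$, we have $\varphi_m(x^m)<0$.

*Part (a).* Let $\Gamma(H)\subseteq H$. Suppose a nonzero $\xi\in C_\beta$ passes the tests of block $\beta$. Any strategy realizing $\xi$ in that block and the points $o$ elsewhere passes all tests, so it lies in $H$. Hence $\xi\in F_*(H)$ if $\beta=*$, and $\xi\in F_q(H)$ if $\beta$ is a transition leaving $q$.

Starting from $z(0)\in F_*(H)$, the last test gives $z(h,h)\in F_*(H)$ for all $h\in\mathbb N$ by induction. So every $z(c)$ with $c\in\mathbb N^2$ passes both tests involving $\Pi_i$.

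Now go backward along the accepting run, starting from $z(0)\in F_{\rm acc}(H)$. Suppose $\tau=(q,g,v,q')$ is enabled at $c$ and $z(c+v)\in F_{q'}(H)$. Then $z(c)$ lies in $C_\tau$ and passes the tests of $\tau$, so $z(c)\in F_q(H)$. At the first step of the run, this shows that $x^m\in H$.

*Part (b).* Let $H\subseteq\Gamma(H)$, so every $x\in H$ satisfies (4). We first show that $d_{1,h}\ge0$ on $F_*(H)$ for all $h\in\mathbb N$. By (3), it suffices to check the vectors $x[*]$. For $h=0$ this holds on all of $C$. The inductive step is
$$d_{1,h+1}(x[*])=d_{1,h}(T_{(-1,-1)}\,x[*])\ge0.$$
By (2) and (4), it follows that
$$d_{i,h}(x[\tau])\ge0\qquad\text{for all }x\in H,\ h\in\mathbb N,\ i\text{ and }\tau.\tag{5}$$

We claim that $D_c\ge0$ on $F_q(H)$ for each configuration $(q,c)$ of the rejecting run. By (3), $D_c\ge0$ on $I=F_{\rm rej}(H)$. Proceed backward along the run. It suffices to check $\xi=x[\tau]$ for $x\in H$ and each $\tau$ leaving $q$.

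- If $\tau$ is enabled, then $D_c(\xi)=D_{c+v}(T_v\xi)\ge0$ by induction.
- If $\tau$ has guard "$c_i=0$" but $c_i\ge1$, then $\gamma_i=0$, so $d_{i,c_i}(\xi)=s_i+c_i^2\lambda\ge\lambda$.
- If $\tau$ has guard "$c_i\ge1$" but $c_i=0$, then $\gamma_i\ge\lambda$, so $d_{i,c_i}(\xi)=s_i\ge2\gamma_i-\lambda\ge\lambda$.

In the last two cases, (5) for the other counter gives $D_c(\xi)\ge0$. This proves the claim. At the initial configuration it gives $\varphi_m\ge0$ on $H$. ∎

**Proof of Theorem 3.** There are disjoint recursively enumerable sets that no decidable set separates [17]. Two-counter machines simulate Turing machines under a computable encoding of inputs [16]. So we can fix a two-counter machine whose accepted and rejected inputs no decidable set separates. Build the game from its system in Lemma 4. Let $\mu>0$ be a rational lower bound for the quantities in (1).

Given $m$, compute the following rational data:

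- $\eta\in(0,1)$ such that $e:=(1-\eta)x^m+\eta x^\circ$ has $\varphi_m(e)<0$;
- $\omega>0$ smaller than both $\eta\mu$ and $(\sum_j1/e_j)^{-1}$;
- $\zeta\in(0,1)$ with $(1-\zeta)\varphi_m(e)+\zeta\max_{\Delta(n)}\varphi_m<0$.

Let $u_3$ be the table of Lemma 2 for $e$, $\omega$ and $l=1$. Let $t$ be the resulting type.

Suppose $m$ is accepted. Lemmas 3 and 4 give $x^m\in\Phi(Y)$, so $\ell(e)\ge\eta\mu\ge\omega$. Hence $S_1(t)=\{e\}$ and $p_1(t)=\omega$.

Suppose $m$ is rejected, and let $x\in S_1(t)\subseteq X$. The same lemmas give $\varphi_m(x)\ge0$. If $x\ge(1-\zeta)e$ held coordinatewise, then $x=(1-\zeta)e+\zeta x'$ for some $x'\in\Delta(n)$, and $\varphi_m(x)$ would be negative. So $x_j<(1-\zeta)e_j$ for some $j$. Therefore $\|x-e\|_\infty>\zeta\omega$. Lemma 2(b) also gives $p_1(t)<\omega-\zeta\omega$.

Either algorithm, run with $\varepsilon=\zeta\omega/3$, would thus separate the accepted inputs from the rejected ones. ∎

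### A.4 Proofs for Section 6

Call an object *definable* if it is given by a first-order formula over the ordered field $\mathbb R$, with $\delta$ as a variable, that can be constructed from the action sets. We use three standard facts [18, 19]:

- the first-order theory of $\mathbb R$ is decidable;
- a definable family of nonempty sets has a definable choice function, which can be constructed;
- a bounded definable function of $\delta$ converges as $\delta\to0$.

By Lemma 6, it suffices to build an approximate family whose strategies and guarantees are definable on the types that list only tables. Their limits at a rational type are then definable numbers, which can be computed to any accuracy.

A *puppet* is a label that prescribes its player's strategy.

**Lemma 7.** *Let $w=(w_1,\dots,w_{r+1})$ range over a product of nonempty definable sets. Let $f^w$ be an $r$-player game with payoffs in $[-1,1]$ that depends definably on $w$. There are definable strategies $x_m(w_1,\dots,w_m)$ for $m\in[r]$, each within $3\delta$ of maximizing player $m$'s worst-case payoff over the extensions of $(w_1,\dots,w_m)$.*

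*Proof.* We first ignore definability and adapt the approximation of [8]. The *class* of $w$ is $f^w$ rounded to multiples of $\delta$. The class of a shorter prefix is the set of classes of its one-step extensions. There are finitely many classes.

Let the state of $w$ be the sequence of classes of its nonempty prefixes, and let player $m$ observe the first $m$ entries. The extensions of a prefix realize exactly the states that begin with its observation. So Lemma 5 gives $2\delta$-optimal strategies.

Fix $m$ and a prefix of length $m$. Let $v_m$ be the worst-case payoff of $x_m$. By the minimax and Carathéodory theorems, there are $|A_m|+1$ extensions $w^h$, with played profiles $x^h$ and probability weights $\mu_h$, such that
$$\sum_h\mu_h\,f_m^{w^h}(\alpha,x^h_{-m})\le v_m+3\delta\qquad\text{for all }\alpha\in A_m.\tag{6}$$
Let $b_m$ be the tuple $(x_m,v_m,(\mu_h,w^h,x^h)_h)$. These tuples show that the sentence
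$$\forall w_1\,\exists b_1\cdots\forall w_r\,\exists b_r\,\forall w_{r+1}\ \Theta$$
is true, where $\Theta$ asserts for each $m$, with $x=(x_1,\dots,x_r)$, that:

- $f_m^w(x)\ge v_m$, and (6) holds;
- each $w^h$ in $b_m$ extends $(w_1,\dots,w_m)$;
- if $w^h=w$, then $x^h=x$.

Definable choice gives definable functions $b_m(w_1,\dots,w_m)$ that satisfy $\Theta$. Evaluating $\Theta$ at $w=w^h$ shows that $x^h$ is the profile these new functions play at $w^h$. So (6) bounds every worst-case payoff of player $m$ by $v_m+3\delta$, while $x_m$ guarantees $v_m$. ∎

**Proof of Theorem 4 for locally nested structures.** Give each player a puppet for each mixed strategy. Order the strongly connected components so that nobody knows a player in a later component. We define strategies one component at a time.

Name the players of the current component so that $K_1\subseteq\dots\subseteq K_r$. Let $w_m$ list the labels on $K_m\setminus K_{m-1}$, with $K_0=\varnothing$. Let $w_{r+1}$ list the remaining labels.

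Replacing the later players by puppets with the same strategies affects no current or earlier player. So the scenario sets of the current players do not change if we consider only worlds in which all later players are puppets. In those worlds, the strategies outside the component are definable in $w$.

Substitute these strategies, and those of any puppets inside the component, into the normalized tables. Give puppets payoff zero. This defines $f^w$, and Lemma 7 supplies the strategies of the component. ∎

**Regularized Responses.** For a player with table $u$ and a nonempty set $Z$ of opponent profiles, let $\rho(u,Z)$ be the unique maximizer of
$$\inf_{z\in Z}\hat u(x,z)-\delta\|x\|_2^2.$$
It is $\delta\|u\|$-optimal against $Z$, and it depends only on the closure of $Z$. If $Z$ and $Z'$ are at $\ell_1$-Hausdorff distance $d$, the two objectives differ by at most $d$. Strong concavity then gives
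$$\|\rho(u,Z)-\rho(u,Z')\|_2^2\le d/\delta.\tag{7}$$
A type with own table $u$ *responds* if it plays $\rho(u,Z)$ for its actual scenario set $Z$. If all such types respond, we have an approximate family.

**Proof of Theorem 4 for at most three players.** With at most three players, two who know each other have comparable knowledge sets. So a structure that is not locally nested is strongly connected and has exactly three players. Either some player knows everyone, or the graph is a directed triangle.

*Some player knows everyone.* Say $K_3=V$. Then $K_1$ and $K_2$ are incomparable, so players 1 and 2 do not both know each other. Say $1\notin K_2$, which gives $K_2=\{2,3\}$. Give player 1 a puppet for each mixed strategy.

Player 3 plays $z(u_3,x_1,x_2):=\rho(u_3,\{(x_1,x_2)\})$ against the actual strategies of the others. If the type $(u_2,u_3)$ of player 2 plays $x_2$, the puppets make its scenario set
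$$Z(x_2)=\{(x_1,z(u_3,x_1,x_2))\mid x_1\in\Delta(A_1)\}.$$
By (7), the map $x_2\mapsto\rho(u_2,Z(x_2))$ is continuous. It has a fixed point by Brouwer's theorem, and we choose one definably.

With $\sigma_2$ fixed, consider a type of player 1 that has a table and plays $x_1$. Its scenarios are the pairs $(x_2,z(u_3,x_1,x_2))$, where $x_2=\sigma_2(u_2,u_3)$ and $(u_2,u_3)$ is consistent with the type. By (7), this definable set is Hausdorff-continuous in $x_1$. Choose a fixed point in the same way. All types with tables now respond.

*The directed triangle.* Let $K_i=\{i,i+1\}$, with indices modulo 3. Call a set $Z\subseteq\Delta(A_i)\times\Delta(A_{i+2})$ *full* if it is compact and projects onto $\Delta(A_i)$. For $x\in\Delta(A_i)$ and a table $u$ of player $i+1$, define
$$\Sigma_i(x,u):=\{(\rho(u,Z),z)\mid Z\text{ is full and }(x,z)\in Z\}.$$
Adding a point $(x',z)$ to $Z$ and using (7) shows that $\Sigma_i$ is Hausdorff-continuous in $x$.

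The set $\Sigma_i$ is also definable. Suppose $y=\rho(u,Z)$ has minimum normalized payoff $p$ on $Z$. Enlarging $Z$ to $\{(x',z')\mid\hat u(x',y,z')\ge p\}$ keeps $y$ optimal. So it suffices to quantify over sets of this form.

Besides tables, we use two kinds of labels:

- Each player $i$ has puppets $(x,z)\in\Delta(A_i)\times\Delta(A_{i+2})$. Such a puppet plays $x$.
- For $i\in\{2,3\}$, player $i+2$ has *scripts* $(u,Z,z)$, where $u$ is a table, $Z\subseteq\Delta(A_i)\times\Delta(A_{i+2})$ is full and $z\in\Delta(A_{i+2})$.

Thus player 3 has no scripts. We define the strategies in three steps.

1. A type $(u_i,\text{puppet playing }y)$ has scenario set $\{y\}\times\Delta(A_{i+2})$, and we let it respond. For $i\in\{2,3\}$, the type $(u_i,u_{i+1})$ plays a definably chosen fixed point of $x\mapsto\rho(u_i,\Sigma_i(x,u_{i+1}))$. Since player 3 has no scripts, the scenario set of the type $(u_1,u_2)$ is now determined and definable. We let this type respond.

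2. Consider a script $(u,Z,z)$ of player $i+2$ that sees the label $t_i$, and let $x=\sigma_i(t_i,u)$. If $t_i$ is a puppet $(x,z')\in Z$, the script plays $z'$. Otherwise it plays some $z'$ with $(x,z')\in Z$, choosing $z$ when possible. We do this first for $i=3$ and then for $i=2$, so that $x$ is always already defined.

3. The remaining types have a table and see a script. Their scenario sets are now determined, and we let them respond. In particular, the type $(u,(u,Z,z))$ has scenario set exactly $Z$.

All types of player 1 with a table respond by construction. Let $i\in\{2,3\}$, and suppose all types of player $i+1$ with a table respond. We show that a type $(u_i,u)$ playing $x$ has scenario set $\Sigma_i(x,u)$, so that it responds too.

In any world extending this type, consider the scenario set of player $i+1$. Its closure is full because of the puppets. It contains $(x,z)$, where $z$ is the strategy of player $i+2$ in that world. So the scenario faced by player $i$ lies in $\Sigma_i(x,u)$. Conversely, each point $(\rho(u,Z),z)$ with $Z$ full and $(x,z)\in Z$ arises when player $i+2$ has the script $(u,Z,z)$.

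Applying this for $i=3$ and then for $i=2$ shows that all types with a table respond. The strategies and scenario sets of the types that list only tables are definable, which completes the proof. ∎
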